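\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\Op}{O_\prec}
\newcommand{\hb}{\hat\beta}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp Dimension Limits for Covariate-adjusted Group Sequential Comparisons of Survival Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clinical trials with a survival endpoint are often monitored at interim analyses, and they may record many baseline covariates. Zhang, Logan and Martens compared survival probabilities adjusted through a treatment-stratified Cox model. They showed that the successive test statistics have the canonical joint distribution when the number $p$ of covariates is fixed. We determine how fast $p$ may grow with the sample size $n$, without assuming sparsity. Their functional limit theorem holds for all regular designs with $p=O(n^\alpha)$ if and only if $\alpha<1/2$. For randomized trials in which censoring does not depend on the covariates, it holds if and only if $\alpha<3/4$, for the same uncorrected statistic. The arms may differ in size, accrual, censoring and the shape of their survival curves. At each critical rate we give an example and calculate its limiting bias. We also show that leave-one-out risk scores extend the second range to every $\alpha<1$, with the asymptotic variance that would be attained if the regression coefficients were known. The results cover local alternatives, so standard boundaries and power calculations remain available.
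\end{abstract}

\section{Introduction}

A group sequential ({\bf GS}) trial examines its accumulating data several times and may stop once the evidence is convincing. Its critical values are usually computed from the canonical joint distribution, for instance by error spending \citep{LD83,JT00}. This distribution arises for efficient estimators in a fixed semiparametric model \citep{STR97} and for Cox regression with staggered entry \citep{BGY97}.

When hazards are not expected to be proportional between treatments, the difference in survival probabilities ({\bf SPs}) at a chosen time is a natural measure of benefit. It can be adjusted for baseline covariates by fitting a Cox model stratified by treatment and averaging the fitted SPs \citep{Z98,ZLKZ07}. Theorem 1 of \citet{ZLM24} states that, under the null hypothesis, this estimator converges as a process in calendar time to a Gaussian limit with the canonical covariance. Other routes to the canonical distribution use augmented weighting \citep{TD22}, or linear combinations of the statistics from different analyses \citep{VBR22,TD25}. These results treat the covariate dimension $p$ as fixed or take asymptotic linearity as given. They do not say how many covariates a trial of size $n$ can adjust for.

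That question has been studied for trials with a single analysis. For linear adjustment of a mean, the usual estimator has a bias of order $p/n$ \citep{LD21}. A leave-one-out estimator is valid for $p=o(n^{3/4})$ \citep{CMO}, and a debiased estimator for $p=o(n)$ \citep{LYW25}. \citet{Zhao26} treat generalized linear working models, and \citet{Zhu26} apply leave-one-out linear adjustment to the log-rank statistic. For the Cox model itself, \citet{FNL17} obtain intervals for the baseline hazard under sparsity, and the inference on coefficients in \citet{XNL23} requires $p=o(n^{1/2})$. \citet{YZZ22} study the coefficient estimates when $p$ is proportional to $n$. We know of no limit theorem for Cox-adjusted SPs with non-sparse coefficients and $p$ beyond $n^{1/2}$, even at a single analysis.

This paper extends the theorem of \citet{ZLM24} to $p=O(n^\alpha)$ and finds the exact range of $\alpha$. In general the range is $\alpha<1/2$. Under randomization and covariate-free censoring it is $\alpha<3/4$. The reason is that the bias of order $p/n$ in each arm depends on the arm only through its cumulative baseline hazard at the comparison time, and the null hypothesis makes these two numbers equal. \citet{Zhu26} note a cancellation for their log-rank statistic under equal allocation and identical hazards; the cancellation here needs neither. A bias of order $(p/n)^2$ remains, and we calculate it in an example. Leave-one-out risk scores remove it and allow every $\alpha<1$.

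Section 2 defines the statistics and states the limit theorems. Section 3 gives the examples that show the exponents are sharp, and Section 4 discusses the scope of the results. The proofs are in the Supplementary Materials.

\section{Methods}

\subsection{Survival Data Notation}

The subjects $j=1,\dots,n$ form a control arm $J_0$ and an intervention arm $J_1$, of sizes $n_0$ and $n_1$. Subject $j$ is described by $O_j=(E_j,T_j,C_j,Z_j)$. Here $E_j\ge0$ is the calendar time of entry, $T_j$ and $C_j$ are the event and censoring times measured from entry, and $Z_j\in\mathbb R^p$ holds the baseline covariates. At calendar time $u\le\tau$ the follow-up time and event indicator are
\[
X_j=\min\{T_j,C_j,(u-E_j)^+\},\qquad \delta_j=1\{T_j\le C_j\wedge(u-E_j)^+\}.
\]
Put $Y_j(s)=1\{X_j\ge s\}$ and $N_j(s)=\delta_j1\{X_j\le s\}$. We display the argument $u$ only when it is needed. Probability and expectation for a generic subject of arm $i$ are written $P_i$ and $\E_i$.

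\subsection{Covariate-adjusted Survival Probabilities with Many Covariates}

The treatment-stratified Cox model is
\begin{equation}\label{model}
\lambda_i(t\mid Z)=\lambda_{0i}(t)\,r,\qquad r=\exp(\beta_0^TZ),\qquad i=0,1,
\end{equation}
with cumulative baseline hazards $\Lambda_{0i}$. The dimension $p\ge1$, the vector $\beta_0$ and all distributions may depend on $n$. We assume throughout that:
\begin{enumerate}
\item the $O_j$ are independent, are identically distributed within each arm, and $n_i/n\to\rho_i\in(0,1)$;
\item $E_j$ is independent of $(T_j,C_j,Z_j)$, and $T_j$ is independent of $C_j$ given $Z_j$;
\item the event times follow model \eqref{model}.
\end{enumerate}
The larger dimensions require one more condition.
\begin{itemize}
\item[(R)] $Z$ has the same distribution in both arms, and within each arm $C$ is independent of $(T,Z)$.
\end{itemize}
Randomization gives the first part of (R). The second part holds, for example, when all censoring is administrative. Condition (R) places no restriction on how accrual, censoring or baseline hazards differ between the arms.

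Let $\bar Z_i(b,s)$ and $V_i(b,s)$ be the mean and covariance matrix of the $Z_j$, $j\in J_i$, under weights proportional to $Y_j(s)\exp(b^TZ_j)$. The partial score and information are
\[
U(b)=\sum_i\sum_{j\in J_i}\delta_j\{Z_j-\bar Z_i(b,X_j)\},\qquad
\cI(b)=\sum_i\sum_{j\in J_i}\delta_jV_i(b,X_j).
\]
Let $\hb$ solve $U(b)=0$. A subscript $-j$ means that subject $j$ has been deleted. For positive risk scores $w=(w_1,\dots,w_n)$ and a comparison time $t_0$, define
\begin{gather*}
R_i^w(s)=\frac1{n_i}\sum_{j\in J_i}Y_j(s)w_j,\qquad
\Lambda_i^w(t)=\frac1{n_i}\sum_{j\in J_i}\int_0^t\frac{dN_j(s)}{R_i^w(s)},\\
\Delta^w=\frac1n\sum_{j=1}^n\Bigl[\exp\{-w_j\Lambda_1^w(t_0)\}-\exp\{-w_j\Lambda_0^w(t_0)\}\Bigr].
\end{gather*}
We mark these quantities with a hat, a check or a tilde when the scores are, respectively,
\[
\hat r_j=\exp(\hb^TZ_j),\qquad \check r_j=\exp(\hb_{-j}^TZ_j),\qquad r_j=\exp(\beta_0^TZ_j).
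\]
Thus $\hat\Delta(u)$ is the adjusted SP difference of \citet{ZLM24}. The estimator $\check\Delta(u)$ uses the cross-validated prognostic index of \citet{VV93}, and $\tilde\Delta(u)$ is an oracle that knows $\beta_0$. Their target is
\[
\Delta_n=S_1(t_0)-S_0(t_0),\qquad S_i(t)=\sum_{g=0}^1\frac{n_g}n\,\E_g\exp\{-r\Lambda_{0i}(t)\}.
\]

\subsection{Group Sequential Test of Treatment Effect}

We test $H_0:\Delta_n=0$ at calendar times in $[u_0,\tau]$, where $u_0>t_0$. Let $t_1\in[t_0,\tau]$ be the longest possible follow-up. For $s\le t_1$, let $e_i(s)$ and $v_i(s)$ be the mean and covariance matrix of $Z$ when $P_i$ is reweighted by $1\{T\wedge C\ge s\}r$. Put
\begin{gather*}
\pi_i(u,s)=\E_i\{Y(s)r\},\qquad Q_i=\int_0^{t_0}e_i\,d\Lambda_{0i},\qquad
c_n=\sum_g\frac{n_g}n\E_g\bigl\{re^{-r\Lambda_{00}(t_0)}\bigr\},\\
\Sigma(u)=\sum_i\frac{n_i}n\int_0^{t_1}v_i(s)\pi_i(u,s)\,d\Lambda_{0i}(s),\\
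\sigma_n^2(u)=c_n^2\biggl\{\sum_i\frac n{n_i}\int_0^{t_0}\frac{d\Lambda_{0i}(s)}{\pi_i(u,s)}+(Q_1-Q_0)^T\Sigma^{-1}(u)(Q_1-Q_0)\biggr\}.
\end{gather*}
The variance estimator is
\[
\hat\sigma^2(u)=\sum_i\frac n{n_i}\hat c_{i1}^2\hat\gamma_i+n(\hat D_1-\hat D_0)^T\cI(\hb)^{-1}(\hat D_1-\hat D_0).
\]
Here $\hat c_{i1}$ and $\hat c_{i2}$ are the averages over all subjects of $\hat r_je^{-\hat r_j\hat\Lambda_i(t_0)}$ and $Z_j\hat r_je^{-\hat r_j\hat\Lambda_i(t_0)}$, and
\[
\hat\gamma_i=\int_0^{t_0}\frac{d\hat\Lambda_i}{\hat R_i},\qquad
\hat Q_i=\int_0^{t_0}\bar Z_i(\hb,s)\,d\hat\Lambda_i(s),\qquad
\hat D_i=\hat c_{i1}\hat Q_i-\hat\Lambda_i(t_0)\hat c_{i2}.
\]
This is the estimator of \citet{ZLM24}, with the information matrix inverted as in their theorem.

\begin{thm}\label{t1}
Assume regularity conditions (A)--(D) of Section 5. Let $\sqrt n\Delta_n\to\theta\in\mathbb R$ and $\sigma_n^2(u)\to\sigma^2(u)$ for each $u\in[u_0,\tau]$. Suppose that $p=O(n^\alpha)$, where either
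\begin{enumerate}[label=(\alph*)]
\item $\alpha<1/2$, or
\item $\alpha<3/4$ and (R) holds.
\end{enumerate}
Then $\{\sqrt n\hat\Delta(u):u_0\le u\le\tau\}$ converges weakly, in the supremum norm, to $\theta+\xi$. Here $\xi$ is a centered Gaussian process with continuous paths and
\[
\E\{\xi(u)\xi(u')\}=\sigma^2(u\vee u').
\]
Moreover, $\sup_u|\hat\sigma^2(u)-\sigma^2(u)|\to0$ in probability.
\end{thm}

For a fixed distribution and $\theta=0$, part (a) gives the limit found by \citet{ZLM24}; their vector $D$ equals the limit of $c_n(Q_1-Q_0)$ under $H_0$. The convergence of $\sigma_n^2$ only serves to name the limit, since it always holds along subsequences.

\begin{thm}\label{t2}
Keep the assumptions of Theorem \ref{t1}, but replace (a) and (b) by the requirement that (R) holds and $\alpha<1$. Then $\sqrt n\check\Delta$ converges weakly to $\theta+\xi$, the estimator $\hat\sigma^2$ remains uniformly consistent, and
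\[
\sup_{u_0\le u\le\tau}\sqrt n\,|\check\Delta(u)-\tilde\Delta(u)|\to0\quad\text{in probability}.
\]
\end{thm}

Under either theorem, the Wald statistics at times $u_1<\dots<u_L$ are asymptotically normal, with means $\theta/\sigma(u_k)$, unit variances and correlations $\sigma(u_l)/\sigma(u_k)$ for $k\le l$. This is the canonical joint distribution. Because the convergence is uniform, the $u_k$ may be replaced by data-dependent times that converge to them in probability.

In practice the averages in $\Delta^w$, $\hat c_{i1}$ and $\hat c_{i2}$ are taken over the subjects enrolled by time $u$. If the arms have the same covariate distribution, these averages have the same limits, and both theorems hold with the same proofs.

\section{Examples}

Two designs show that the exponents in Theorem \ref{t1} cannot be improved. In both, $n_0=n_1$, entry is uniform on $[0,1]$, $t_0=1$, $u_0=3/2$ and $\tau=3$. The covariates have no effect, so $\beta_0=0$, and both hazards equal 1 on $[0,1]$. Hence $H_0$ is true. Conditions (A)--(D) hold, and $\sigma_n^2=\sigma^2$ depends on neither $n$ nor $p$.

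\medskip\noindent{\bf Design 1: covariate-dependent dropout.}
In both arms $Z$ is a standard normal vector multiplied by an independent Bernoulli$(1/2)$ variable $B$. Subjects of arm 1 with $B=0$ have $C=1/2$. All other subjects have $C=t_1=1$.

\medskip\noindent{\bf Design 2: a delayed treatment effect.}
Here $Z\sim N(0,I_p)$ and $C=t_1=2$, so (R) holds. On $(1,2]$ the two hazards are fixed bounded functions with $S_0(2)\ne S_1(2)$.

\begin{thm}\label{t3}
Let $0<a<\infty$. In Design 1, if $p/n^{1/2}\to a$, then
\[
\sqrt n\hat\Delta(\tau)\ \xrightarrow{d}\ N\Bigl(-\frac a{8(e-1)},\ \sigma^2(\tau)\Bigr).
\]
In Design 2, if $p/n^{3/4}\to a$, then
\[
\sqrt n\hat\Delta(\tau)\ \xrightarrow{d}\ N\biggl(\frac{2a^2(1-e^{-1})\{S_1(2)-S_0(2)\}}{\{2-S_0(2)-S_1(2)\}^2},\ \sigma^2(\tau)\biggr).
\]
In both cases $\hat\sigma^2(\tau)\to\sigma^2(\tau)$ in probability.
\end{thm}

In each design the limiting type I error rate of the two-sided Wald test exceeds its nominal level, and it tends to 1 as $a\to\infty$. Therefore the conclusion of Theorem \ref{t1} holds for all regular designs with $p=O(n^\alpha)$ if and only if $\alpha<1/2$. It holds for all those that also satisfy (R) if and only if $\alpha<3/4$.

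In Design 2 the survival curves coincide up to $t_0$, and the bias comes from later events. These events enter $\hb$, and they make the fitted log risk scores slightly less variable in the arm that has more of them. By Theorem \ref{t2}, the test based on $\check\Delta$ keeps its asymptotic level in this design.

\section{Discussion}

The number of covariates that the Cox-adjusted GS test can accommodate depends on the censoring mechanism. The critical exponent is $1/2$ in general and $3/4$ under (R). Under (R), leave-one-out scores raise it to 1, at the price of $n$ refits per analysis. No larger exponent is possible for these estimators, because the partial likelihood has no unique maximizer when $p\ge n$.

Our regularity conditions differ from those of \citet{ZLM24}. We require sub-Gaussian covariates and a bounded entry density, and monitoring starts once a positive fraction of subjects can have been followed to $t_0$. On the other hand, they assume that $\pi_i(u,s)$ is bounded away from zero for all $u$ and $s$. We allow it to vanish as $s$ approaches $u$, as it does under staggered entry.

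The thresholds are sharp as exponents; we have not settled rates such as $p=n^{3/4}/\log n$. The results assume model \eqref{model} and concern null and local alternatives. They are asymptotic, and we have not studied finite-sample accuracy by simulation.

\section*{Supplementary Materials}
\section{Proofs of Theorems 1--3}

\noindent{\bf Regularity conditions}
\smallskip

Write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|_q$ for the $L^q$ norm. The times $0<t_0\le t_1\le\tau$ and $t_0<u_0<\tau$ and a constant $K$ are fixed. For $i=0,1$ and all $n$, assume the following.
\begin{enumerate}[label=(\Alph*)]
\item $|\beta_0|\le K$, $\lambda_{0i}\le K$ on $[0,t_1]$, and $\Lambda_{0i}(t_0)\ge1/K$.
\item $\E_i\exp\{(x^TZ)^2/K^2\}\le2$ for every unit vector $x$.
\item The entry distribution $G_i$ has a density bounded by $K$, and $G_i(u_0-t_0)\ge1/K$.
\item $C\le t_1$, $P_i(T\wedge C\ge t_1)\ge1/K$, and $\mathrm{Var}_i(Z\mid T\wedge C\ge t_0)\succeq I_p/K$.
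\end{enumerate}
Unlimited follow-up is the case $t_1=\tau$, with $C$ replaced by $C\wedge\tau$.

By (A) and (B), the variables $r$, $1/r$ and $x^TZ$ have bounded moments of every order. By (D) and the Cauchy--Schwarz inequality, $\E_i[1\{T\wedge C\ge s\}r]$ is bounded away from zero on $[0,t_1]$. Hence $e_i$ and $v_i$ are bounded. For $s\le t_0$, put $f=x^T\{Z-e_i(s)\}$ and $I^*=1\{T\wedge C\ge t_0\}$. Then
\[
K^{-4}\le\{\E_i(I^*f^2)\}^2\le\E_i(I^*rf^2)\,\E_i(f^2/r),
\]
so the eigenvalues of $v_i(s)$ are bounded away from zero. Also $\pi_i(u,s)=G_i(u-s)\E_i[1\{T\wedge C\ge s\}r]$ for $s>0$. It follows that $\Sigma$, $\Sigma^{-1}$, $\sigma_n^2$, $\sigma_n^{-2}$ and, for $s\le t_0$, $1/\pi_i$ are uniformly bounded and uniformly Lipschitz in $u\in[u_0,\tau]$. Finally, $\sqrt n\Delta_n\to\theta$ and the mean value theorem give
\begin{equation}\label{local}
\Lambda_{01}(t_0)-\Lambda_{00}(t_0)=O(n^{-1/2}),\qquad -c_n\sqrt n\{\Lambda_{01}(t_0)-\Lambda_{00}(t_0)\}\to\theta .
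\end{equation}

\medskip\noindent{\bf Probability bounds}
\smallskip

From now on $p=O(n^\alpha)$ with $\alpha<1$. Put
\[
\kappa=p/n,\qquad \zeta=\sqrt p/n,\qquad \eta=\kappa+n^{-1/2}.
\]
Note that $1/n\le\zeta\le\kappa$, $n^{-1/2}\le\sqrt\kappa$ and $\kappa\eta\le\kappa^2+\zeta$.

An event is \emph{overwhelming} if its complement has probability $O(n^{-D})$ for every $D$. Following \citet{EKY13}, write $A\prec A'$ or $A=\Op(A')$ if $\{|A|\le n^\epsilon A'\}$ is overwhelming for every $\epsilon>0$. All such probability bounds are uniform in $u$, in the subject indices and in deterministic parameters. They therefore hold simultaneously over polynomially many values.

Let $A'\ge n^{-D_0}$ be deterministic, with $D_0$ fixed. If every moment of $A$ grows at most polynomially, then $A\prec A'$ is equivalent to $\|A\|_q=O(n^\epsilon A')$ for all $q$ and $\epsilon$. If $A(s)\prec A'$ and $\sup_s|A(s)|\prec1$, then $\int_0^{t_0}|A|\,d\Lambda_{0i}\prec A'$. To see this, apply Fubini's theorem and Markov's inequality to the measure of the set of exceptional $s$.

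We use the following classical inequalities, in which $q\ge2$ and $K_q$ is a constant. For martingale differences, Burkholder's inequality gives $\|\sum A_l\|_q^2\le K_q\sum\|A_l\|_q^2$. For a martingale $M$ starting at zero, the Burkholder--Davis--Gundy (BDG) inequality gives $\|\sup|M|\|_q\le K_q\|[M]^{1/2}\|_q$. For independent centered symmetric $p\times p$ matrices with $|A_l|\le L_1$ and $|\sum\E A_l^2|\le L_2$, the matrix Bernstein inequality \citep{T12} gives
\[
P\Bigl(\Bigl|\sum A_l\Bigr|\ge t\Bigr)\le2p\exp\{-t^2/(2L_2+2L_1t/3)\}.
\]
We record four basic bounds.
\begin{enumerate}[label=(P\arabic*)]
\item We have $r_j^{\pm1}\prec1$ and $|Z_j|\prec\sqrt p$. If $x$ is independent of $O_j$, then $x^TZ_j\prec|x|$.
\item Take $m\le n$ i.i.d.\ pairs $(f_l,Z_l)$, where $Z_l$ is sub-Gaussian and the scalar $f_l$ has bounded moments of every order. The averages of $f_l$, $f_lZ_l$ and $f_lZ_lZ_l^T$ have bounded means. They differ from these means by $\Op(m^{-1/2})$, $\Op(\sqrt{p/m})$ and $\Op(\sqrt{p/m}+p/m)$, respectively.
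\item For arbitrary random coefficients $\mu_j$, we have $|n^{-1}\sum_j\mu_jZ_j|\prec\max_j|\mu_j|$.
\item We have $\sup_{s\le t_0}|\tilde R_i(s)-\pi_i(s)|\prec n^{-1/2}$. With overwhelming probability, the number at risk at $t_0$ in each arm is at least a fixed multiple of $n$.
\end{enumerate}
Bound (P1) follows from the moment bounds above. The first two bounds in (P2) follow from Burkholder's inequality, applied to each coordinate. For the third, truncate at $|f_l||Z_l|^2\le n^\epsilon p$ and apply the matrix Bernstein inequality, using $|\E f^2|Z|^2ZZ^T|=O(p)$. In particular $|\sum Z_jZ_j^T|\prec n$, which gives (P3). Bound (P4) follows from (P2), monotonicity and a grid of $n$ quantiles of $\pi_i$.

\medskip\noindent{\bf Risk sets and counting processes}
\smallskip

Fix $u$. For $j\in J_i$, the process $M_j(t)=N_j(t)-\int_0^tY_jr_j\,d\Lambda_{0i}$ is a martingale in survival time, for the filtration that contains all entry times and covariates at time zero. Put $\phi_j=\int_0^{t_1}(Z_j-e_i)\,dM_j$.

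For $k\in J_i$, let $\cR_k=\{l\in J_i:X_l\ge X_k\}$ and let $m_k$ be its size. A subscript $[k]$ denotes evaluation in arm $i$ at time $X_k$. In each arm at most $m$ subjects have $m_k\le m$, and distinct events have distinct values of $m_k$. Hence
\begin{equation}\label{ranks}
\sum_km_k^{-1}\prec1,\qquad \sum_km_k^{-1/2}\prec\sqrt n .
\end{equation}
Condition on $O_k$, with $\delta_k=1$ and $X_k=s$, and on the set $\cR_k$. By Assumption 2, the covariates of the other members of $\cR_k$ are i.i.d.\ with the law of $Z$ given $T\wedge C\ge s$. By (D), this law is uniformly sub-Gaussian. So (P2) applies to averages over $\cR_k$, with $m=m_k$, whenever $f_l$ is a function of $Z_l$. The term $l=k$ is absorbed in the error. This is how we handle small risk sets.

\begin{lem}\label{l1}
For deterministic unit vectors $x$,
\begin{gather}
|\cI(\beta_0)/n-\Sigma|\prec\sqrt\kappa,\qquad x^T\Bigl\{U(\beta_0)-\sum_j\phi_j\Bigr\}\prec1,\label{info}\\
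\tilde\Lambda_i(X_k)-\Lambda_{0i}(X_k)\prec m_k^{-1/2}\quad(k\in J_i),\qquad \sup_{t\le t_0}|\tilde\Lambda_i(t)-\Lambda_{0i}(t)|\prec n^{-1/2},\label{oracle}\\
\tilde\Lambda_i(t_0)-\Lambda_{0i}(t_0)=\frac1{n_i}\sum_{j\in J_i}\int_0^{t_0}\frac{dM_j}{\pi_i}+\Op(1/n).\label{olin}
\end{gather}
In particular, $x^TU(\beta_0)\prec\sqrt n$ and $|U(\beta_0)|\prec\sqrt{np}$.
\end{lem}

\begin{proof}
When $\delta_k=1$, (P1) and (P2) give
\[
|V_{[k]}(\beta_0)-v_{[k]}|\prec\sqrt{p/m_k}+p/m_k,\qquad x^T\{\bar Z_{[k]}(\beta_0)-e_{[k]}\}\prec m_k^{-1/2}.
\]
By \eqref{ranks}, the first errors sum to $\Op(\sqrt{np})$. The matrices $\delta_kv_{[k]}$ are independent and bounded, and their sum has mean $n\Sigma$. The matrix Bernstein inequality gives $\sum_k\delta_kv_{[k]}=n\Sigma+\Op(\sqrt n)$, which proves the first part of \eqref{info}.

The second expression in \eqref{info} is the terminal value of the martingale $-\sum_i\sum_{j\in J_i}\int x^T(\bar Z_i-e_i)\,dM_j$. Its quadratic variation is $\Op(\sum_km_k^{-1})=\Op(1)$, and the BDG inequality applies.

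For each $m\le n$, the process $\int_0^t1\{\sum_{j\in J_i}Y_j\ge m\}\,d(\tilde\Lambda_i-\Lambda_{0i})$ is a martingale with quadratic variation $\Op(\sum_{l\ge m}l^{-2})$. Its supremum is thus $\Op(m^{-1/2})$. A union bound over $m$ and (P4) give \eqref{oracle}. When the risk set at $t_0$ is nonempty, the remainder in \eqref{olin} equals
\[
\int_0^{t_0}1\{\tilde R_i>0\}(1-\tilde R_i/\pi_i)\,d(\tilde\Lambda_i-\Lambda_{0i}).
\]
By (P4), this martingale has quadratic variation $\Op(n^{-2})$.
\end{proof}

\medskip\noindent{\bf Stability of the partial likelihood estimator}
\smallskip

Let $|b|_Z=\max_l|b^TZ_l|$. Let $\omega_{kl}(b)$ be the weight of subject $l$ in $\bar Z_{[k]}(b)$, which is zero unless $l\in\cR_k$. If $|b-b'|_Z\le d$, these weights change by a factor between $e^{-2d}$ and $e^{2d}$. A variance is a minimum of mean squared deviations, so
\begin{equation}\label{compare}
e^{-2d}\cI(b')\preceq\cI(b)\preceq e^{2d}\cI(b').
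\end{equation}
Since $\bar Z_{[k]}=\bar Z_{[k],-j}+\omega_{kj}(Z_j-\bar Z_{[k],-j})$, we have
\begin{equation}\label{delete}
g_j(b):=U(b)-U_{-j}(b)=\sum_k\delta_k\bigl[1\{k=j\}-\omega_{kj}(b)\bigr]\{Z_j-\bar Z_{[k],-j}(b)\}.
\end{equation}
A term with $\cR_k=\{j\}$ is zero. In every other term, $\bar Z_{[k],-j}$ is a convex combination of the $Z_l$ with $l\ne j$. By (P1) and \eqref{ranks}, uniformly over $|b-\beta_0|_Z\le1$,
\begin{equation}\label{gbound}
\sum_k\delta_k\omega_{kj}(b)\prec1,\qquad |g_j(b)|\prec\sqrt p .
\end{equation}

\begin{lem}\label{l2}
With overwhelming probability, $\hb$ and all $\hb_{-j}$ exist and are unique. Moreover,
\[
|\hb-\beta_0|+|\hb-\beta_0|_Z\prec\sqrt\kappa,\qquad |\hb-\hb_{-j}|\prec\zeta,\qquad
\hb-\beta_0=(n\Sigma)^{-1}\sum_j\phi_j+\Op(\kappa).
\]
In particular, $x^T(\hb-\beta_0)\prec\eta$ for deterministic unit vectors $x$.
\end{lem}

\begin{proof}
We use leave-one-out iterates, a device taken from \citet{MWCC20}. Put
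\[
\Phi(b)=b+(n\Sigma)^{-1}U(b),\qquad \Phi_j(b)=b+(n\Sigma)^{-1}U_{-j}(b).
\]
Let $b_t$ and $b_t^j$ be their $t$th iterates, started at $\beta_0$. Then $b_t^j$ is independent of $O_j$. Let $\mathcal B$ be the convex set $\{b:|b-\beta_0|_Z\le1/\log n\}$, and take any $\epsilon>0$ with $n^{2\epsilon}\sqrt\kappa\log n\to0$. By Lemma \ref{l1}, \eqref{compare}, \eqref{gbound} and (P1), the following hold with overwhelming probability for all $j$ and all $t\le n$:
\begin{gather*}
\Phi\text{ is }\tfrac12\text{-Lipschitz on }\mathcal B,\qquad |\Phi(\beta_0)-\beta_0|\le n^\epsilon\sqrt\kappa,\qquad \sup_{\mathcal B}|\Phi-\Phi_j|\le n^\epsilon\zeta,\\
|Z_j|\le n^\epsilon\sqrt p,\qquad |Z_j^T(b_t^j-\beta_0)|\le n^\epsilon|b_t^j-\beta_0|.
\end{gather*}
We claim that for $t\le n$ all the iterates lie in $\mathcal B$ and
\[
|b_t-\beta_0|\le2n^\epsilon\sqrt\kappa,\qquad |b_t-b_t^j|\le2n^\epsilon\zeta .
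\]
If the claim holds at step $t-1$, the Lipschitz property gives both inequalities at step $t$. They imply, for every $j$,
\[
|Z_j^T(b_t-\beta_0)|\le n^\epsilon|b_t^j-\beta_0|+|Z_j|\,|b_t-b_t^j|\le6n^{2\epsilon}\sqrt\kappa .
\]
Hence also $|b_t^j-\beta_0|_Z\le8n^{2\epsilon}\sqrt\kappa$. So the iterates stay in $\mathcal B$, and the claim follows by induction.

Now $|\Phi(b_n)-b_n|\le2^{-n}$. The ball of radius $2^{1-n}$ about $b_n$ lies in $\mathcal B$ and is mapped into itself, so it contains a fixed point $\hb$. This root of $U$ is unique, because the log partial likelihood is concave and $\cI(\hb)$ is positive definite. This proves the first bound.

The same result applies to the sample without $j$. Together with (P1), it shows that $\hb_{-j}\in\mathcal B$. Therefore $|\hb-\hb_{-j}|\le\frac12|\hb-\hb_{-j}|+n^\epsilon\zeta$, which is the second bound.

Finally, $\hb-\beta_0=\bar\cI^{-1}U(\beta_0)$, where $\bar\cI$ averages $\cI$ over the segment from $\beta_0$ to $\hb$. By \eqref{info} and \eqref{compare}, $|\bar\cI/n-\Sigma|\prec\sqrt\kappa$ and $|U(\beta_0)-\sum\phi_j|\prec\sqrt p$. The expansion follows.
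\end{proof}

These results also apply to samples from which one or two subjects are deleted; deletion changes $\Sigma$ by $O(1/n)$. In the rest of the proof we reset any coefficient estimate to $\beta_0$ if it is undefined or lies farther than 1 from $\beta_0$. With overwhelming probability this changes nothing.

\begin{lem}\label{l3}
Suppose that $f(o,\beta_0)=0$, and that $\|f(O_j,b)-f(O_j,b')\|_q\le K_q|b-b'|$ for all $q$ and all $b,b'$ within distance 1 of $\beta_0$. Put $\bar f(b)=\E_if(O,b)$. Then
\[
\frac1{n_i}\sum_{j\in J_i}f(O_j,\hb_{-j})=\bar f(\hb)+\Op(\zeta).
\]
\end{lem}

\begin{proof}
This is the dyadic argument of \citet{BKZ20}, with moment bounds in place of bounded differences. Put $f_j=f(O_j,\hb_{-j})-\bar f(\hb_{-j})$ for $j\in J_i$, and $f_j=0$ otherwise. Each $f_j$ has mean zero given the other subjects. By Lemma \ref{l2}, $\|f_j\|_q=O(n^\epsilon\sqrt\kappa)$. Replacing one $O_k$, $k\ne j$, by an independent copy changes $f_j$ by $O(n^\epsilon\zeta)$ in $L^q$, since both fits are within $\Op(\zeta)$ of the fit that omits $j$ and $k$.

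Pad the index set with zero terms to size $2^L<2n$. For $0\le l\le L$, let $f_j^l$ be the conditional expectation of $f_j$ given $O_j$ and all subjects outside the dyadic block of size $2^l$ that contains $j$. Then $f_j^0=f_j$. The difference $f_j^l-f_j^{l+1}$ is a sum of $2^l$ martingale differences of norm $O(n^\epsilon\zeta)$, so its norm is $O(2^{l/2}n^\epsilon\zeta)$.

Within one block of size $2^l$, these differences are independent and centered given the subjects outside the block. Their sum thus has norm $O(2^ln^\epsilon\zeta)$. The variables $f_j^L$ are independent and centered. Summing over blocks and levels gives
\[
\Bigl\|\sum_jf_j\Bigr\|_q=O\bigl(n^{1+\epsilon}\zeta\log n+n^\epsilon\sqrt{n\kappa}\bigr).
\]
Since $\sqrt{n\kappa}=n\zeta$ and $\bar f(\hb_{-j})-\bar f(\hb)\prec\zeta$, the lemma follows.
\end{proof}

\medskip\noindent{\bf Expansion of the Breslow estimators}
\smallskip

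For $s\le t_0$, let $\varrho_i^w=(R_i^w-\tilde R_i)/\pi_i$ be the relative error in the risk sum. For each of the three sets of scores, Lemma \ref{l2} gives $\max_j|w_j-r_j|\prec\sqrt\kappa$, and hence $\sup_s|\varrho_i^w(s)|\prec\sqrt\kappa$.

\begin{lem}\label{l4}
For each of the three sets of scores and $t\le t_0$,
\begin{align}
\Lambda_i^w(t)&=\tilde\Lambda_i(t)-\int_0^t\frac{\varrho_i^w}{1+\varrho_i^w}\,d\Lambda_{0i}+\Op(\zeta),\label{bres}\\
\Delta^w&=-\{c_n+\Op(\sqrt\kappa)\}\{\Lambda_1^w(t_0)-\Lambda_0^w(t_0)\}.\label{mvt}
\end{align}
\end{lem}

\begin{proof}
We have $d(\Lambda_i^w-\tilde\Lambda_i)=\{(\tilde R_i-R_i^w)/R_i^w\}\,d\tilde\Lambda_i$. The numerator has supremum and total variation at most $\max_j|w_j-r_j|$. The denominator is monotone and, by (P4), bounded below. So the ratio has supremum and total variation $\Op(\sqrt\kappa)$. By integration by parts and \eqref{oracle}, replacing $d\tilde\Lambda_i$ by $d\Lambda_{0i}$ costs $\Op(\sqrt{\kappa/n})=\Op(\zeta)$. By (P4), replacing the denominator by $\pi_i(1+\varrho_i^w)$ has the same cost. This proves \eqref{bres}.

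In particular, $\Lambda_i^w(t_0)=\Lambda_{00}(t_0)+\Op(\sqrt\kappa)$ by \eqref{local}. The mean value theorem for $y\mapsto n^{-1}\sum_je^{-w_jy}$ and (P2) now give \eqref{mvt}.
\end{proof}

The next lemma is the main step. Put $\ell(z)=z^T(n\Sigma)^{-1}z$ and
\[
\psi_i(b,s)=\frac{\E_i\{Y(s)e^{b^TZ}\}}{\pi_i(s)}-1,\qquad
\chi_i(s)=-\Lambda_{0i}(s)\frac{\E_i\{Y(s)r^2\ell(Z)\}}{\pi_i(s)}.
\]
Uniformly over $s\le t_0$, we have $\psi_i(\hb,s)\prec\sqrt\kappa$ and $\chi_i(s)=O(\kappa)$.

\begin{lem}\label{l5}
For $0<s\le t_0$,
\[
\check\varrho_i(s)=\psi_i(\hb,s)+\Op(\zeta),\qquad
\hat\varrho_i(s)=\psi_i(\hb,s)+\chi_i(s)+\Op(\kappa^2+\zeta).
\]
\end{lem}

\begin{proof}
The first statement is Lemma \ref{l3} with $f(O,b)=Y(s)(e^{b^TZ}-r)$. For the second, we study the effect of a subject on its own fitted value,
\[
d_j=Z_j^T(\hb-\hb_{-j})\prec\kappa,
\]
in the manner of \citet{EK13}.

\emph{Step 1: a formula for $d_j$.} For $j\in J_i$, put
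\[
H_j=\cI_{-j}(\hb_{-j}),\qquad h_j=Z_j^TH_j^{-1}Z_j,\qquad \hat M_j=\delta_j-\hat r_j\hat\Lambda_i(X_j).
\]
Then $|H_j/n-\Sigma|\prec\sqrt\kappa$. Let $\bar H_j$ average $\cI_{-j}$ over the segment from $\hb_{-j}$ to $\hb$. The two score equations and \eqref{compare} give
\begin{equation}\label{loo}
\hb-\hb_{-j}=\bar H_j^{-1}g_j(\hb),\qquad
|\bar H_j^{-1}-H_j^{-1}|\prec\frac1n\max_{l\ne j}|Z_l^T(\hb-\hb_{-j})|\prec\frac\kappa n .
\end{equation}
For $l\ne j$, the vector $H_j^{-1}Z_l$ is independent of $O_j$, so $Z_j^TH_j^{-1}Z_l\prec\zeta$. The coefficient of $Z_j$ in \eqref{delete} at $b=\hb$ is $\hat M_j$. By \eqref{gbound}, it follows that
\begin{equation}\label{dj}
Z_j^TH_j^{-1}g_j(\hb)=h_j\hat M_j+\Op(\zeta),\qquad d_j=h_j\hat M_j+\Op(\kappa^2+\zeta).
\end{equation}

\emph{Step 2: replacing $h_j$ and $\hat\Lambda_i$.} For pairs as in (P2), Lemma \ref{l2} gives
\begin{equation}\label{plug}
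\frac1m\sum_lf_lZ_l^T(\hb-\beta_0)=\E(fZ)^T(\hb-\beta_0)+\Op\bigl(\sqrt{p\kappa/m}\bigr)\prec\eta\sqrt{n/m}.
\end{equation}
This also holds for averages over $\cR_k$ when $\delta_k=1$. There the mean vector is a bounded function of $X_k$. We may replace $\hb$ by $\hb_{-k}$, which is independent of $X_k$, at a cost of $\Op(\zeta)$.

Now $\hat r_l=r_l\{1+Z_l^T(\hb-\beta_0)\}+\Op(\kappa)$. For a deterministic unit vector $x$ and $\nu=0,1,2$, the average of $(x^TZ_l)^\nu(\hat r_l-r_l)$ over $\cR_k$ is therefore $\Op(\eta\sqrt{n/m_k})$. Together with (P1) and (P2), this gives
\[
x^T\{V_{[k]}(\hb)-v_{[k]}\}x\prec\eta\sqrt{n/m_k}.
\]
Summing by \eqref{ranks} shows that $x^T\{\cI(\hb)/n-\Sigma\}x\prec\eta$. Apply this to the sample without $j$, with $x$ proportional to $\Sigma^{-1}Z_j$. Since
\[
nH_j^{-1}=\Sigma^{-1}-\Sigma^{-1}(H_j/n-\Sigma)\Sigma^{-1}+\Op(\kappa),
\]
we obtain
\begin{equation}\label{lev}
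h_j=\ell(Z_j)+\Op(\kappa\eta).
\end{equation}
The case $\nu=0$ also shows that the jump of $\hat\Lambda_i-\tilde\Lambda_i$ at an event time $X_k$ is $\Op(\eta\sqrt n\,m_k^{-3/2})$. The events up to $X_j$ have distinct values $m_k\ge m_j$, so their jumps sum to $\Op(\eta\sqrt{n/m_j})$. By \eqref{oracle} and \eqref{ranks},
\begin{equation}\label{avg}
\frac1n\sum_{j\in J_i}|\hat\Lambda_i(X_j)-\Lambda_{0i}(X_j)|\prec\eta .
\end{equation}

\emph{Step 3: averaging.} We have $\hat r_j-\check r_j=\hat r_jd_j+\Op(\kappa^2)$. By \eqref{dj}, \eqref{lev} and \eqref{avg},
\[
\hat R_i(s)-\check R_i(s)=\frac1{n_i}\sum_{j\in J_i}Y_j(s)\ell(Z_j)\hat r_j\{\delta_j-\hat r_j\Lambda_{0i}(X_j)\}+\Op(\kappa^2+\zeta).
\]
The variable $\ell(Z)/\kappa$ has bounded moments. By a Taylor expansion and \eqref{plug}, replacing $\hat r_j$ by $r_j$ costs $\Op(\kappa\eta)$. The resulting i.i.d.\ average is within $\Op(\kappa n^{-1/2})$ of its mean. The martingale property gives
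\[
\E_i\{\delta-r\Lambda_{0i}(X)\mid Z,\ Y(s)=1\}=-r\Lambda_{0i}(s),
\]
so that mean is $\pi_i(s)\chi_i(s)$.
\end{proof}

\medskip\noindent{\bf Cancellation between the arms}
\smallskip

In general, $\psi_i(\hb,s)=e_i(s)^T(\hb-\beta_0)+\Op(\kappa)$. Lemmas \ref{l2}, \ref{l4} and \ref{l5} then give, for $w=\hat r$,
\begin{equation}\label{diff}
\Lambda_1^w(t_0)-\Lambda_0^w(t_0)=\tilde\Lambda_1(t_0)-\tilde\Lambda_0(t_0)-(Q_1-Q_0)^T(n\Sigma)^{-1}\sum_j\phi_j+\Op(\varepsilon_n),
\end{equation}
with $\varepsilon_n=\kappa$.

Now assume (R). For any integrable function $f$,
\[
\E_i\{Y(s)f(Z)\}=G_i(u-s)\,P_i(C\ge s)\,\E\{f(Z)e^{-r\Lambda_{0i}(s)}\}.
\]
The first two factors cancel in the ratios that define $\psi_i$, $\chi_i$ and $e_i$. Each of these is therefore a function of $y=\Lambda_{0i}(s)$, and it is the same function in both arms.

Insert Lemma \ref{l5} into \eqref{bres} and change variables from $s$ to $y$. The integrals for the two arms then have the same integrand, which is $\Op(\sqrt\kappa)$. By \eqref{local}, their upper limits differ by $O(n^{-1/2})$. The integrals thus differ by $\Op(\zeta)$. In the same way $|Q_1-Q_0|=O(n^{-1/2})$, so the term in \eqref{diff} that contains $Q_1-Q_0$ is $\Op(1/n)$. Under (R), therefore, \eqref{diff} holds with
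\[
\varepsilon_n=\kappa^2+\zeta\quad\text{for }w=\hat r,\qquad \varepsilon_n=\zeta\quad\text{for }w=\check r\text{ and }w=r.
\]

We have $\sqrt n\kappa=p/n^{1/2}$, $\sqrt n\kappa^2=(p/n^{3/4})^2$ and $\sqrt n\zeta=(p/n)^{1/2}$. So in each case of Theorems \ref{t1} and \ref{t2}, $\sqrt n\varepsilon_n=O(n^{-\gamma})$ for some $\gamma>0$. Combining \eqref{local}, \eqref{olin}, \eqref{mvt} and \eqref{diff} gives
\begin{equation}\label{final}
\sqrt n\Delta^w(u)=\theta_n+W_n(u)+\Op(n^{-\gamma}),\qquad
W_n(u)=\frac1{\sqrt n}\sum_j\int_0^{t_1}\Gamma_j(u,s)\,M_j(u,ds).
\end{equation}
Here the constants $\theta_n$ tend to $\theta$ and, for $j\in J_i$,
\[
\Gamma_j(u,s)=c_n\biggl[(-1)^i\frac n{n_i}\frac{1\{s\le t_0\}}{\pi_i(u,s)}+(Q_1-Q_0)^T\Sigma^{-1}(u)\{Z_j-e_i(s)\}\biggr].
\]

\medskip\noindent{\bf Finite dimensional distributions and variance estimation}
\smallskip

The summands of $W_n$ are independent and centered, and they have bounded moments. For $u\le u'$,
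\[
\mathrm{Cov}\{W_n(u),W_n(u')\}=\sum_i\frac{n_i}n\int_0^{t_1}\E_i\{\Gamma(u,s)\Gamma(u',s)Y(u,s)r\}\,d\Lambda_{0i}(s).
\]
The cross terms vanish because $\E_i[Y(u,s)r\{Z-e_i(s)\}]=0$. In the remaining terms the factors $\pi_i(u,s)$ and $\Sigma(u)$ cancel, as in \citet{ZLM24}, and the covariance equals $\sigma_n^2(u')$. By Lyapunov's theorem, the finite dimensional distributions of $W_n$ converge to those of $\xi$.

Next consider $\hat\sigma^2$, for any $\alpha<1$. By Lemma \ref{l2}, (P3) and (P4), replacing $\hb$ by $\beta_0$ changes each of $\hat c_{i1}$, $\hat c_{i2}$, $\hat\gamma_i$ and $\hat Q_i$ by $\Op(\sqrt\kappa)$. By (P2), (P4), \eqref{oracle} and \eqref{local}, the same is true when we then replace $\bar Z_{[k]}$, $\tilde R_i$ and $\tilde\Lambda_i(t_0)$ by $e_{[k]}$, $\pi_i$ and $\Lambda_{00}(t_0)$. What remains are averages of independent terms, each within $\Op(\sqrt\kappa)$ of its bounded mean. The means for $\hat c_{i1}$ and $\hat c_{i2}$ do not depend on $i$, so $\hat D_1-\hat D_0=c_n(Q_1-Q_0)+\Op(\sqrt\kappa)$. Also $|\cI(\hb)/n-\Sigma|\prec\sqrt\kappa$. Hence
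\begin{equation}\label{var}
\hat\sigma^2(u)=\sigma_n^2(u)+\Op(\sqrt\kappa).
\end{equation}

\medskip\noindent{\bf Tightness and uniformity in calendar time}
\smallskip

Let $u<u'$. By the Lipschitz bounds on $1/\pi_i$ and $\Sigma^{-1}$, and by (A), the $j$th integral in \eqref{final} changes between $u$ and $u'$ by at most
\[
L_j\bigl[(u'-u)+1\{u<E_j+T_j\le u'\}\bigr],
\]
where $L_j$ is a function of $Z_j$ with bounded moments. By (C), the $q$th moment of this change is $O(u'-u)$. Rosenthal's inequality gives
\[
\E|W_n(u')-W_n(u)|^q\le K_q\{(u'-u)^{q/2}+n^{1-q/2}(u'-u)\}.
\]
Let $W_n^*$ interpolate $W_n$ linearly over $n$ equal subintervals of $[u_0,\tau]$. Taking $q=4$ shows that $\E|W_n^*(u')-W_n^*(u)|^4=O\{(u'-u)^2\}$, so $W_n^*$ is tight by Kolmogorov's criterion. Taking $q$ large shows that $W_n(u)-W_n^*(u)\prec n^{-1/2}$. Thus $W_n^*$ converges weakly to $\xi$, and $\xi$ has continuous paths.

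By a union bound, \eqref{final} with $W_n^*$ in place of $W_n$ and \eqref{var} hold simultaneously on a grid that divides $[u_0,\tau]$ into $n^6$ equal cells. As functions of $u$, the partial likelihoods and all our statistics are right-continuous step functions. They can change only at the $O(n^2)$ points $E_j$ and $E_j+T_k$ with $T_k\le t_1$. The entry times have bounded densities, as do the event times on $[0,t_1]$. So the probability that some cell contains two of these points is $O(n^4n^{-6})$.

Outside that event, the value of each statistic at any $u$ equals its value at an endpoint of the cell that contains $u$. The tightness of $W_n^*$ now gives
\[
\sup_u|\sqrt n\Delta^w(u)-\theta-W_n^*(u)|\to0\quad\text{in probability}.
\]
The functions $\sigma_n^2$ are uniformly Lipschitz, so they converge uniformly, and the same argument shows that $\hat\sigma^2$ is uniformly consistent. Taking $w=\hat r$ proves Theorem \ref{t1}. Taking $w=\check r$ and $w=r$ proves Theorem \ref{t2}. \qed

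\medskip\noindent{\bf Limiting biases in the examples}
\smallskip

Take $u=\tau$, so that $X_j=T_j\wedge C_j$. Write $A_j=\Lambda_{0i}(X_j)$ and $M_j=\delta_j-A_j$ for $j\in J_i$. In both designs $e_i(s)=0$, $c_n=e^{-1}$ and $\Sigma=\varsigma I_p$, where
\[
\varsigma=(1-e^{-1})/2\ \text{ in Design 1},\qquad \varsigma=1-\{S_0(2)+S_1(2)\}/2\ \text{ in Design 2}.
\]
Put $h=\kappa/\varsigma$, and set $B_j=1$ in Design 2. Given the outcomes and the $B_j$, the vector $\sum\phi_j=\sum M_jZ_j$ is centered normal with covariance matrix $(\sum M_j^2B_j)I_p$. Moreover, $n^{-1}\sum M_j^2B_j=\varsigma+\Op(n^{-1/2})$. Lemma \ref{l2} therefore gives
\begin{equation}\label{norm}
|\hb|^2=h+\Op(\kappa^{3/2}+\zeta).
\end{equation}
We will find that $\hat\varrho_1-\hat\varrho_0\prec n^{-1/2}$ in both designs. Lemma \ref{l4} and \eqref{olin} then yield
\begin{equation}\label{drift}
\sqrt n\hat\Delta(\tau)=W_n(\tau)+e^{-1}\sqrt n\int_0^1\{\hat\varrho_1(s)-\hat\varrho_0(s)\}\,ds+o_p(1).
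\end{equation}
Since $\hat\sigma^2(\tau)$ is consistent by \eqref{var}, it remains to calculate the integrand.

\emph{Design 1.} Here $\zeta\asymp\kappa^{3/2}\asymp n^{-3/4}$. Let $\nu_i(s)=P_i(B=1\mid X\ge s)$. Then $\psi_i(\hb,s)=\nu_i(s)(e^{|\hb|^2/2}-1)$ and $\chi_i(s)=-s\nu_i(s)h$. Also $\nu_1(s)-\nu_0(s)=\frac12\,1\{s>\frac12\}$. By Lemma \ref{l5} and \eqref{norm},
\[
\hat\varrho_1(s)-\hat\varrho_0(s)=\tfrac h2\bigl(\tfrac12-s\bigr)1\{s>\tfrac12\}+\Op(\zeta).
\]
The leading term integrates to $-h/16$. So the limiting mean in \eqref{drift} is $-a/(16e\varsigma)=-a/\{8(e-1)\}$.

\emph{Design 2.} Here $\eta\asymp\kappa\asymp n^{-1/4}$ and $\zeta\asymp\kappa^{5/2}$. We first sharpen \eqref{dj}. With overwhelming probability every risk set has size of order $n$. Hence $|\bar Z_{[k],-j}(\hb)|\prec1$ by (P3), and $g_j(\hb)=\hat M_jZ_j+\Op(1)$. For $l\ne j$, \eqref{loo} now gives
\[
Z_l^T(\hb-\hb_{-j})=\hat M_jZ_l^TH_j^{-1}Z_j+\Op(\kappa^2+\zeta)\prec\kappa^2 .
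\]
Using this in \eqref{loo} improves the matrix bound there to $\kappa^2/n$. The first part of \eqref{dj} then gives $d_j=h_j\hat M_j+\Op(\zeta)$.

Next we replace $h_j$ by a value common to all subjects. Diagonalizing the Gaussian quadratic form shows that $h_j=\tr H_j^{-1}+\Op(\zeta)$. By \eqref{compare} and the last display, $\tr H_j^{-1}=\tr\{\cI_{-j}(\hb)^{-1}\}+\Op(\kappa^3)$. For $k\ne j$,
\[
V_{[k]}-V_{[k],-j}=\omega_{kj}\bigl\{(1-\omega_{kj})(Z_j-\bar Z_{[k],-j})(Z_j-\bar Z_{[k],-j})^T-V_{[k],-j}\bigr\}.
\]
Every risk set covariance matrix has trace $\Op(p)$. By \eqref{gbound}, $\cI(\hb)-\cI_{-j}(\hb)$ thus has trace norm $\Op(p)$, and the traces of the two inverses differ by $\Op(p/n^2)$. Therefore
\[
d_j=\bar h\hat M_j+\Op(\zeta),\qquad \bar h:=\tr\{\cI(\hb)^{-1}\}=h+\Op(\kappa^{3/2}).
\]

Put $z_j=Z_j^T\hb_{-j}\prec\sqrt\kappa$. A Taylor expansion gives
\[
\hat r_j-\check r_j=e^{z_j}(e^{d_j}-1)=d_j+z_jd_j+\tfrac12z_j^2d_j+\tfrac12d_j^2+\Op(\zeta).
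\]
By \eqref{avg}, the average of $|\hat M_j-M_j+A_jz_j|$ is $\Op(\kappa)$. Consequently,
\begin{align*}
\hat R_i(s)-\check R_i(s)={}&\frac{\bar h}{n_i}\sum_{j\in J_i}Y_j(s)\hat M_j\\
&+\frac{\bar h}{n_i}\sum_{j\in J_i}Y_j(s)\bigl\{z_jM_j+z_j^2(\tfrac12M_j-A_j)+\tfrac12\bar hM_j^2\bigr\}+\Op(\zeta).
\end{align*}
By the definition of $\hat\Lambda_i$, the first term is exactly $-\bar h\hat\Lambda_i(s-)\hat R_i(s)$. On $[0,1]$, the functions $\Lambda_{0i}$, $\pi_i$, $\psi_i$ and $\chi_i$ are the same in both arms. For fixed $s\le1$, (P4) and Lemmas \ref{l1}, \ref{l4} and \ref{l5} therefore give $\hat R_1(s)-\hat R_0(s)\prec\kappa^2$ and $\hat\Lambda_1(s-)-\hat\Lambda_0(s-)\prec\kappa^2$. So the first terms for the two arms differ by $\Op(\kappa^3)$.

By Lemma \ref{l3}, (P2) and \eqref{norm}, and because $Z$ is independent of the outcomes, the second term equals
\[
h^2\,\E_i\bigl[Y(s)\{\tfrac12M-A+\tfrac12M^2\}\bigr]+\Op(\zeta).
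\]
Let $F_i(s)=P_i(\delta=1\mid X\ge s)=1-e^sS_i(2)$. Given $X\ge s$, the martingale property shows that $M$, $A$ and $M^2$ have means $-s$, $s+F_i(s)$ and $s^2+F_i(s)$. The expectation above is thus $\frac12\pi_i(s)\{s^2-3s-F_i(s)\}$. Since $\check\varrho_1-\check\varrho_0\prec\zeta$ by Lemma \ref{l5}, we conclude that
\[
\hat\varrho_1(s)-\hat\varrho_0(s)=\tfrac12h^2e^s\{S_1(2)-S_0(2)\}+\Op(\zeta).
\]
Finally, $\sqrt nh^2\to a^2/\varsigma^2$. The limiting mean in \eqref{drift} is $a^2(1-e^{-1})\{S_1(2)-S_0(2)\}/(2\varsigma^2)$, which is the value stated in Theorem \ref{t3}. \qed

\end{document}
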